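# The Identified Set for Monotone Trajectories Observed Through Snippets with Two or More Derivatives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many studies of disease progression each subject is seen only briefly, and the time since onset is unknown. Long-term trajectories are then reconstructed under assumptions that tie different stages of the process together. We determine what can be learned without such assumptions when a snippet records, free of error, the level and the first $k\ge2$ derivatives of a smooth monotone trajectory. We assume steady-state sampling and a smooth positive snippet density, with smoothness and tail conditions. The main result describes the limits of all smooth models that reproduce the snippet distribution exactly. A law is such a limit if and only if it reproduces the joint distribution of the level and the first $k-1$ derivatives, and its $k$-th derivative is conditionally dominated in convex order by the observed one. This gives a max-flow min-cut formula for the sharp bounds on the conditional distribution of the future level, together with consistent estimators. The bounds never coincide. At horizon $s$, and for level changes proportional to $s$, their gap has exact order $s^{k-1}$. When the distribution of the derivatives does not depend on the level, one quantile regression gives the sharp bounds for population quantiles of the long-run pace. In that limit the second derivative adds nothing to level and slope, the third always narrows the bounds, and no finite number of derivatives closes them.

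KEY WORDS: Accelerated longitudinal study, conditional quantile trajectory, convex order, monotonic process, partial identification, superposition principle.

## 1. INTRODUCTION

Chronic diseases develop over decades, while most studies follow a subject for a few years. The resulting records are known as snippets. In Alzheimer's disease they cannot be placed on a common time axis, because onset is not observed. When the marker of interest is monotone, its level can take the place of time. Abramson and Müller (1994) and Vittinghoff et al. (1994) regressed slope on level and integrated the resulting differential equation. Procedures of this kind are now used to build long-term biomarker curves (Budgeon et al. 2017).

A single curve does not describe how subjects differ. Dawson and Müller (2018) therefore asked for the quantiles of the level reached $s$ time units after a subject is found at level $x$. They estimated the solution of a differential equation driven by a conditional quantile of the slope. Their Proposition 1 equates this solution with the desired quantile trajectory, assuming that the latter itself obeys an autonomous equation.

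Other work on snippets also obtains a unique answer by restricting long-range dependence, and it uses an observed time axis. The restrictions include Markov structure (Delaigle and Hall 2016) and conditions under which a covariance extends uniquely from a band (Descary and Panaretos 2019; Delaigle et al. 2021; Lin et al. 2021). Lin and Wang (2022) use parametric correlations, and Zhou and Müller (2024) use stochastic differential equations with Gaussian theory.

We ask how much the data alone determine. An ideal short snippet reveals the level and a finite number $k$ of derivatives. The identified set, in the sense of Manski (2003), consists of all laws of smooth monotone trajectories that generate the observed distribution of these quantities. For $k=1$, a passage time is an integral of variables with known marginals and unknown dependence. Problems of that type are studied in risk aggregation (Dhaene et al. 2002; Mao and Wang 2015; Wang and Wang 2015). For $k\ge2$ the data also constrain how a subject's speed changes, and the rearrangements used in that literature are no longer admissible. To our knowledge, the identified set has not been characterized in this case.

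Under steady-state sampling and regularity conditions on the snippet distribution, we characterize its closure for every $k\ge2$. The derivatives below order $k$ must have their observed joint law, and the $k$-th derivative is subject only to a convex order inequality. We then derive the sharp bounds for the target of Dawson and Müller and find their width at short horizons. For processes whose derivatives have the same law at all levels, we also solve the long-horizon problem for population quantiles.

The proofs use the generalized curves of Young (1969), martingale couplings (Strassen 1965), and the superposition principle for continuity equations (Ambrosio and Crippa 2014). Bernard (2008) explains the connections between generalized curves, superposition and the closed measures of Mather's theory. Duality through potentials is familiar from continuous flow problems (Strang 1983) and optimal control (Vinter 1993). Our main theorem is analogous to the approximation of generalized incompressible flows in Shnirelman (1994). The additional difficulty here is to match the joint law of all observed derivatives exactly, at every level, using smooth paths.

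Section 2 sets out the model, and Section 3 introduces the bounds and their estimators. The theorems are stated in Section 4. Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the Supplement.

## 2. MODELING TRAJECTORIES ON THE LEVEL SCALE

### 2.1. Basic Model

Each subject has an infinitely differentiable trajectory $Y$ with $Y'>0$ that passes through the range $\mathcal J=[0,\ell]$. Decline is covered by a change of sign. The *pace*
$$W(u)=1/Y'(Y^{-1}(u)),\qquad u\in\mathcal J,$$
is the time spent per unit of level. It determines the passage through $\mathcal J$ up to a time shift. A *model* is a law $P$ for a positive $C^\infty$ function $W$ on $\mathcal J$ with $E_P\int_{\mathcal J}W<\infty$.

We assume steady-state sampling. Subjects enter $\mathcal J$ at a constant rate, with paces drawn from $P$, and one of those in $\mathcal J$ is selected at time $T$. A subject spends time $W(u)\,du$ in $du$. The pace and the observed level $X=Y(T)$ therefore have joint law
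$$\frac{w(u)\,P(dw)\,du}{E_P\int_{\mathcal J}W}. \tag{1}$$
The same law arises, given $X\in\mathcal J$, if $T$ is independent of $Y$ and uniform on a window that contains the passage through $\mathcal J$.

A *snippet of order $k$* is $(Y(T),Y'(T),\dots,Y^{(k)}(T))$. The time since onset is not observed. Unless stated otherwise, $k\ge2$. Put $r=k-1$ and write
$$Jw(u)=(w(u),\dots,w^{(r)}(u)),\qquad z=(z_0,\dots,z_r)=(v,a).$$
Here $v=(z_0,\dots,z_{r-1})$ is called the *state*, with values in $\mathcal V=(0,\infty)\times\mathbb R^{r-1}$, and $a=z_r$. The state of a path $w$ at level $u$ is denoted by $v_w(u)$.

We have $Y'=1/W$. For $j\ge2$, the derivative $Y^{(j)}$ equals $-W^{(j-1)}/W^{j+1}$ plus a function of lower derivatives of $W$. Observing the snippet is thus equivalent to observing $(X,S)$, where $S=JW(X)$.

Define $\mu(du,dz)=du\,P(JW(u)\in dz)$. By (1), the law of $(X,S)$ is proportional to $z_0\,\mu$. Conversely, with $Z=Y'(T)$,
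$$\int f\,d\mu=\ell\,\frac{E\{Zf(X,S)\}}{E(Z)}. \tag{2}$$
So $\mu$ and the snippet distribution determine each other. From now on $\mu$ refers to the true model. A model is *compatible* if it gives the same $\mu$, and $\mathcal P_k$ is the convex set of compatible models. By path continuity, they all have the same law of $JW(u)$ at every $u$.

### 2.2. Conditional Distributions and Quantiles

For $x<y$ in $\mathcal J$, let $H=\int_x^yW(u)\,du$ be the passage time. For $s>0$ put
$$G_s(y|x)=\frac{E_P\{g(W(x))\,1(H\ge s)\}}{E_P\,g(W(x))}. \tag{3}$$
With $g(z_0)=z_0$, equation (1) shows that this is the conditional probability of $Y(T+s)\le y$ given $Y(T)=x$, the target of Dawson and Müller (2018). With $g=1$, it is the corresponding probability when all trajectories in the population are aligned at their crossing of $x$. We treat both choices together. The denominator, denoted by $\bar g(x)$, is identified. It equals $1/E(Z|X=x)$ for the first choice and $1$ for the second.

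Let $\underline G_s(y|x)$ and $\overline G_s(y|x)$ be the infimum and supremum of (3) over $\mathcal P_k$. By convexity, every value strictly between them is attained. The conditional quantile trajectory is
$$q_{\alpha,x}(s)=\inf\{y\in(x,\ell]:G_s(y|x)\ge\alpha\},\qquad \inf\emptyset=\ell.$$
Inverting $\underline G_s$ in this way gives the supremum of $q_{\alpha,x}(s)$ over $\mathcal P_k$. Inverting $\overline G_s$ gives the infimum, except possibly at the countably many $\alpha$ where $\overline G_s(\cdot|x)$ has a flat piece.

## 3. BOUNDS AND THEIR ESTIMATION

### 3.1. Bounds from Potentials

Let $t(u)=\int_x^uw$ be the time elapsed since level $x$. Along a path, the derivative of a function of $(u,t,v)$ is given by the operator
$$D=\partial_u+z_0\,\partial_t+\sum_{j=0}^{r-1}z_{j+1}\,\partial_{z_j}.$$

Let $F$ be $[s,\infty)$ or $[0,s]$. Denote by $\mathcal C_F$ the vector space of smooth functions $\varphi$ on $[x,y]\times[0,\infty)\times\mathbb R^r$ that vanish for large $|v|$, do not depend on $t$ for large $t$, and satisfy
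$$\varphi(x,0,\cdot)=0,\qquad \varphi(y,t,\cdot)=0\quad\text{for }t\in F.$$
With $\chi(u,v)=g(z_0)(y-u)/(y-x)$, define
$$f_\varphi(u,z)=1(x\le u\le y)\,\sup_{t\ge0}\,\{-D(\chi+\varphi)(u,t,z)\}_+ .$$
The supremum removes the unobserved elapsed time, so $f_\varphi$ can be evaluated at a snippet.

If $H\in F$, the potential $\chi+\varphi$ falls from $g(w(x))$ to $0$ along the path. Every path therefore satisfies
$$g(w(x))\,1(H\in F)\le\int_x^yf_\varphi(u,Jw(u))\,du. \tag{4}$$
Under every compatible model, the expectation of the left side is at most
$$\Gamma(F)=\inf_{\varphi\in\mathcal C_F}\int f_\varphi\,d\mu. \tag{5}$$
This has the form of a flow problem. Subjects with $H\in F$ form a flow, $\mu$ is the available capacity, and a potential is a fractional cut.

### 3.2. Estimation

Choose $\varphi_1,\varphi_2,\ldots\in\mathcal C_F$ whose span is dense for the separable seminorm $\|\varphi\|=\sup|D\varphi|/(1+|z|)$, with $\|\varphi_j\|\le1$. For $d_n,B_n\ge1$ let
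$$\mathcal C_{F,n}=\Big\{\sum_{j\le d_n}\gamma_j\varphi_j:\ \sum_j|\gamma_j|\le B_n\Big\}.$$
Given $n$ independent snippets, (2) suggests
$$\hat\Gamma_n(F)=\min_{\varphi\in\mathcal C_{F,n}}\ \ell\,\frac{\sum_{i=1}^nZ_if_\varphi(X_i,S_i)}{\sum_{i=1}^nZ_i}. \tag{6}$$
This is a convex minimization in the coefficients. It requires no estimate of the $(k+1)$-dimensional snippet density.

## 4. THEORETICAL RESULTS

The following conditions concern the true model only. Competing models are arbitrary members of $\mathcal P_k$.

*(A1)* $JW(u)$ has a density $p(u,z)$ that is positive and $C^\infty$ on $\mathcal J\times\mathcal V\times\mathbb R$. The function $b(u,z)=E\{W^{(r+1)}(u)\mid JW(u)=z\}$ has a $C^\infty$ version, and $E\int_{\mathcal J}(|W^{(r+1)}|+W^{-2})<\infty$.

*(A2)* For every $j$, the function $(1+|z|)^j\,p(u,z)$ is bounded.

*(A3)* For every compact $K\subset\mathcal V$ there are $C,N\ge0$ such that $|\nabla\log p(u,v,a)|\le C(1+|a|)^N$ on $\mathcal J\times K\times\mathbb R$.

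Condition (A1) excludes deterministic relations among the observed derivatives, while (A2) and (A3) control the tails. All three hold if $\log W$ is a Gaussian process with smooth paths whose derivatives of orders $0,\dots,r$ have a nonsingular covariance matrix at each level.

Recall that one law is dominated by another in convex order if it gives no larger expectation to any convex function. Let $\mathcal R_k$ be the set of laws $Q$ on $C^{r-1}(\mathcal J)$ under which $w$ is positive, $w^{(r-1)}$ is absolutely continuous, and for almost every $u$:

*(R1)* the state $v_w(u)$ has the same law as under the true model;

*(R2)* for almost every value of the state, the conditional law of $w^{(r)}(u)$ is dominated in convex order by its conditional law under the true model.

**Theorem 1.** *Let $k\ge2$ and assume (1) and (A1)–(A3). The closure of $\mathcal P_k$, for weak convergence of laws on $C^{k-2}(\mathcal J)$, is $\mathcal R_k$. This set is compact.*

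Given the state, $Y^{(k)}$ is affine in $W^{(r)}$, and the sampling weight in (1) is fixed. The conditions can therefore be read directly on the snippet. Condition (R1) prescribes the law of $(Y(T),\dots,Y^{(k-1)}(T))$, and (R2) bounds the conditional law of $Y^{(k)}(T)$. Up to approximation, the data impose no other restriction on the dependence between stages of the process.

The next result shows that the bounds of Section 3.1 use all the available information.

**Theorem 2.** *Under the conditions of Theorem 1, for both choices of $g$, all $x<y$ in $\mathcal J$ and all $s>0$,*
$$\overline G_s(y|x)=\frac{\Gamma([s,\infty))}{\bar g(x)},\qquad \underline G_s(y|x)=1-\frac{\Gamma([0,s])}{\bar g(x)}.$$

At short horizons, each further derivative reduces the ambiguity by exactly one power of $s$.

**Theorem 3.** *Under the conditions of Theorem 1, let $0<c_1<c_2$. There is a constant $C$ such that, for both choices of $g$,*
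$$C^{-1}s^{k-1}\le\overline G_s(y|x)-\underline G_s(y|x)\le Cs^{k-1}$$
*whenever $x<y$ are in $\mathcal J$ and $c_1\le s/(y-x)\le c_2$. In particular, $G_s(y|x)$ is not point identified for any $x<y$ and $s>0$.*

For long horizons, suppose that the true pace is defined on $[0,\infty)$ and that $p(u,z)=p(z)$ does not depend on the level. Put $\tau=EW(0)$ and $\overline W_\ell=\ell^{-1}\int_0^\ell W$. For $0<\alpha<1$, let $\rho_\alpha(e)=e\{\alpha-1(e<0)\}$ be the check loss of Koenker and Bassett (1978). Define
$$\Lambda_k(\alpha)=\inf_{c\in\mathbb R,\ \varphi\in C_c^\infty(\mathbb R^r)}\int\rho_\alpha(z_0-c-D\varphi)\,p(z)\,dz, \tag{7}$$
where $\varphi$ depends on the state only. This is the residual loss of a quantile regression of the pace on total derivatives. For $k=1$ put $\Lambda_1(\alpha)=\min_cE\rho_\alpha(W(0)-c)$.

**Theorem 4.** *Let $k\ge2$. Assume (1) and (A1)–(A3) on every interval $[0,\ell]$, with $p$ not depending on $u$.*

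*(i) As $\ell\to\infty$, the infimum and the supremum of the $\alpha$-quantile of $\overline W_\ell$ under $P$, over the models $P$ compatible on $[0,\ell]$, converge respectively to*
$$\tau-\frac{\Lambda_k(\alpha)}{\alpha}\qquad\text{and}\qquad\tau+\frac{\Lambda_k(\alpha)}{1-\alpha}. \tag{8}$$

*(ii) $\Lambda_k(\alpha)>0$.*

*(iii) If the conditions hold for $k=2$, then $\Lambda_2(\alpha)=\Lambda_1(\alpha)$, and (i) also holds for $k=1$. If they hold for $k=3$, then $\Lambda_3(\alpha)<\Lambda_1(\alpha)$.*

Theorem 4 concerns aligned trajectories, the case $g=1$. For every $k$, the identified range for a quantile of the time to reach level $\ell$ has width asymptotically proportional to $\ell$. Recording curvature in addition to level and slope does not change the constant of proportionality.

Finally, the sharp bounds can be estimated. Let $\Gamma_n(F)$ be (5) with $\mathcal C_{F,n}$ in place of $\mathcal C_F$.

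**Theorem 5.** *Under the conditions of Theorem 1,*
$$\hat\Gamma_n(F)=\Gamma_n(F)+O_p\big(B_n\sqrt{d_n/n}\big),\qquad \Gamma_n(F)\ge\Gamma(F).$$
*If $d_n,B_n\to\infty$ and $B_n^2d_n/n\to0$, then $\hat\Gamma_n(F)\to\Gamma(F)$ in probability.*

Combining (6) with any consistent estimator of $E(Z|X=x)$ gives consistent estimators of $\underline G_s(y|x)$ and $\overline G_s(y|x)$. Using too few potentials can only widen the population bounds.

## 5. A LOG-GAUSSIAN EXAMPLE

Let $W=\exp(\sigma R)$, where $\sigma>0$ and $R$ is a centered stationary Gaussian process with covariance function $\exp(-u^2/2)$. The conditions of Theorem 4 hold for all $k\ge2$. Write $\Phi$ for the standard normal distribution function, and for odd $k\ge3$ put
$$\lambda_k=\frac{2\cdot4\cdots(k-1)}{3\cdot5\cdots k}.$$

**Proposition 1.** *In this example, for odd $k\ge3$ and $0<\alpha<1$,*
$$\Lambda_k(\alpha)\ge\tau\big\{\alpha-\Phi\big(\Phi^{-1}(\alpha)-\sigma\sqrt{\lambda_k}\big)\big\},\qquad \lim_{\sigma\to0}\frac{\Lambda_k(\alpha)}{\Lambda_1(\alpha)}=\sqrt{\lambda_k}.$$

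Under the true model, $\overline W_\ell\to\tau$ almost surely, so all subjects have the same long-run pace. Snippets are slow to reveal this. In the limit of small $\sigma$, three, five and seven derivatives leave about 82%, 73% and 68% of the width obtained from level and slope. The first odd order that halves it is $k=25$.

## 6. DISCUSSION

The identified set separates what snippets reveal from what is supplied by a dynamic assumption. An estimated quantile trajectory can be reported together with the bounds of Theorem 2, which show how far the conclusion can move when that assumption is dropped. Since $\mathcal P_k\subset\mathcal P_1$, the lower bounds on ambiguity also apply to level and slope data. For study design, Theorems 3 and 4 distinguish two goals. Finer local measurement is effective for short-term forecasts, but it leaves persistent differences between subjects unresolved.

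The results have limits. Exact derivatives are an idealization of closely spaced, accurate visits, and we have not treated fixed visit spacings or measurement error. Steady-state sampling is used throughout. Competing models may have arbitrarily large derivatives of order $k+1$, and a known bound on these could narrow the identified set. Theorem 5 gives no rate for the approximation error $\Gamma_n(F)-\Gamma(F)$.

## SUPPLEMENT: PROOFS

***Preliminaries.*** Constants $C$ may change from line to line. A *generalized path* on an interval is a pair $(w,\nu)$. Here $w\in C^{r-1}$ has absolutely continuous $w^{(r-1)}$, and $(\nu_u)$ is a measurable family of probability laws on $\mathbb R$ with $\iint|a|\,\nu_u(da)\,du<\infty$ and mean $w^{(r)}(u)$ for almost every $u$. Its *occupation measure* is
$$m_{w,\nu}(du,dv,da)=du\,\delta_{v_w(u)}(dv)\,\nu_u(da).$$
An ordinary path has $\nu_u=\delta_{w^{(r)}(u)}$. The occupation measure of a finite measure $\Pi$ on generalized paths is $\int m_{w,\nu}\,d\Pi$.

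A measure $m$ is *closed* if $\int D\varphi\,dm=0$ for all smooth compactly supported $\varphi(u,v)$ that vanish near the ends of the interval. Since $D\varphi$ is affine in $a$, occupation measures with a finite first moment are closed. In particular, $\mu$ is closed.

We use the following published results.

1. *Superposition* (Ambrosio et al. 2008, Lemma 8.1.2; Ambrosio and Crippa 2014, Theorem 3.4). Suppose that nonnegative measures $\pi_u$ on $\mathbb R^d$, of bounded mass, solve $\partial_u\pi+\operatorname{div}(B\pi)=0$ in distributions, with $\iint|B|\,d\pi_u\,du<\infty$. Then some finite measure on absolutely continuous solutions of $\gamma'=B(u,\gamma)$ has marginal $\pi_u$ for almost every $u$.
2. *Martingale coupling* (Strassen 1965; Leskelä and Vihola 2017). If two integrable laws are in convex order, a mean-preserving kernel maps the smaller to the larger. The kernel can be chosen measurably in a parameter.
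3. *Chattering* (Young 1969). If the $\nu_u$ are supported in $[-M,M]$, then $du\,\nu_u(da)$ is a weak limit of measures $du\,\delta_{a_n(u)}(da)$ with $|a_n|\le M$. By mollification, the $a_n$ can be taken smooth.
4. *Minimax* (Fan 1953). For a function affine in each of two variables on convex sets, maximum and infimum can be interchanged if the maximizing variable ranges over a compact set on which the function is continuous.

We also use an elementary fact. If $w$ is absolutely continuous and positive almost everywhere, and $\int|w'|/w<\infty$, then $w>0$ everywhere. Otherwise $\log w$ would have infinite variation next to a zero. By (A1), (A2) and the Cauchy–Schwarz inequality,
$$\int\frac{(1+|z|)^2}{z_0}\,d\mu<\infty. \tag{9}$$

*Lemma 1.* A law $Q$ belongs to $\mathcal R_k$ if and only if it is the law of $w$ under a probability measure on generalized paths with occupation measure $\mu$.

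*Proof.* Such a representation gives (R1) directly and (R2) by Jensen's inequality. It also gives $E\int|w'|/w\le\int|z_1|/z_0\,d\mu<\infty$, so the paths are positive. Conversely, let $Q\in\mathcal R_k$. For almost every $(u,v)$, choose measurably a mean-preserving kernel from the first conditional law in (R2) to the second. Let $\nu_u$ be this kernel evaluated at $(u,v_w(u),w^{(r)}(u))$. By (R1), the occupation measure is $\mu$. ∎

*Lemma 2.* Every closed nonnegative measure $m\le C\mu$ is the occupation measure of a finite measure on generalized paths. The same holds if $m$ has an additional coordinate $t$, is closed for test functions $\varphi(u,t,v)$, and has projection at most $C\mu$. Each path then carries a function $t(u)$ with $t'=w$.

*Proof.* Let $\bar a(u,v)$ be the mean of $m(da|u,v)$. Closedness is the continuity equation for the state marginals, with the integrable field $(z_1,\dots,z_{r-1},\bar a)$. Apply superposition and put $\nu_u=m(\cdot|u,v_w(u))$. In the second case, condition on $(u,t,v)$ and give the field the $t$-component $z_0$. ∎

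Call a model *regular* if the measures $P(JW(u)\in dz)$ and $E\{W^{(r+1)}(u);JW(u)\in dz\}$ have densities that are $C^\infty$ in $(u,z)$ and compactly supported in $\mathcal J\times\mathcal V\times\mathbb R$. An example is
$$W(u)=w(u,\zeta)+\sum_{j=0}^r\xi_j\frac{u^j}{j!}, \tag{10}$$
where $w$ is smooth, $(\zeta,\xi)$ has a density $\kappa\in C_c^\infty$, and $W$ is bounded away from zero. Indeed, $JW(u)=Jw(u,\zeta)+A_u\xi$, where $A_u$ is triangular with unit diagonal. The first density is $\int\kappa(\zeta,A_u^{-1}\{z-Jw(u,\zeta)\})\,d\zeta$, and the second has the extra factor $w^{(r+1)}(u,\zeta)$ in the integrand. The variable $\zeta$ may be absent. Finite mixtures of regular models are regular.

The next lemma turns an inequality between densities into exact compatibility.

*Lemma 3.* Let $P_1$ be regular, with density $p_1(u,\cdot)$ for $JW(u)$. If $0<\theta<1$ and $\theta p_1<p$ on $\mathcal J\times\mathcal V\times\mathbb R$, there is a model $P_2$ with $\theta P_1+(1-\theta)P_2\in\mathcal P_k$.

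*Proof.* Let $j_1$ be the second density in the definition of regularity. Differentiate a test function of $(u,JW(u))$ along the paths of the true model and of $P_1$, and take expectations. This shows that $p-\theta p_1$ solves the continuity equation on $\mathbb R^{r+1}$ with field
$$B=\Big(z_1,\dots,z_r,\ \frac{pb-\theta j_1}{p-\theta p_1}\Big),$$
where the last component is set to zero for $z_0\le0$. By (A1) and (A2), $B$ is integrable against $p-\theta p_1$.

Superposition gives a law $P_2$ on integral curves with marginal densities $(p-\theta p_1)/(1-\theta)$. These curves have the form $Jw$. By (9) they remain in $\{z_0>0\}$, where $B$ is smooth. Hence $w$ is positive and $C^\infty$. ∎

***Proof of Theorem 1.*** After rescaling $u$, we may take $\ell=1$.

*Necessity and compactness.* Give the probability measures on $\mathcal J\times\mathbb R^{r+1}$ with finite first moment the 1-Wasserstein topology. The pairs $(w,m_{w,\nu})$ form a closed set. Indeed, they are characterized by two closed conditions: the $(u,v)$-marginal of $m$ is $du\,\delta_{v_w(u)}$, and
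$$\int\psi(u)\,a\,dm=-\int\psi'\,w^{(r-1)}du\qquad\text{for all }\psi\in C_c^\infty(0,1).$$
The pairs with $\int|z|^2dm\le C$ form a compact set, by the Arzelà–Ascoli and Prokhorov theorems.

Under every compatible model, $E\int|z|^2dm=\int|z|^2d\mu<\infty$. The corresponding laws of pairs are therefore tight. Each limit is a law on generalized paths with occupation measure $\mu$. By Lemma 1, the closure of $\mathcal P_k$ is compact and contained in $\mathcal R_k$.

*Sufficiency.* Let $Q\in\mathcal R_k$ be represented as in Lemma 1, and fix a small $\eta>0$. We construct a regular model near $Q$ whose density exceeds $p$ by at most a factor close to one, and then apply Lemma 3.

*Step 1: truncation.* Choose a compact box $K\subset\mathcal V$ that contains the whole state path with probability at least $1-\eta$. Let $K'\subset\mathcal V$ be a compact box with $K$ in its interior, and let $N$ be the exponent in (A3) for $K'$. For large $M$ put $\varepsilon=M^{-N-2}$. Constants below do not depend on $M$.

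By (A2), $\gamma_M=\int|a|1(|a|>M)\,d\mu$ tends to zero faster than every power of $1/M$. Let $\mathcal E$ be the event that the state path stays in $K$ and
$$\iint|a|1(|a|>M)\,\nu_u(da)\,du\le\varepsilon^2.$$
By Markov's inequality, $\mathcal E$ has probability at least $1-2\eta$ for large $M$.

On $\mathcal E$, let $\tilde\nu_u$ be the image of $\nu_u$ under $a\mapsto a1(|a|\le M)$. Let $\tilde w$ have the same initial state as $w$, with $\tilde w^{(r)}(u)$ equal to the mean of $\tilde\nu_u$. Then
$$\|\tilde w-w\|_{C^{r-1}}\le C\varepsilon^2. \tag{11}$$
Let $\Pi$ be the subprobability law of $(\tilde w,\tilde\nu)$ on $\mathcal E$, with mass $|\Pi|$ and occupation measure $\tilde m$.

*Step 2: smoothing.* Let $(\zeta,\xi_0,\dots,\xi_r)$ be independent of the path, with a fixed density $\kappa\in C_c^\infty((-1,1)^{r+2})$. For a smooth path define
$$\mathcal Sw(u)=w\big(\varepsilon+\varepsilon\zeta+(1-2\varepsilon)u\big)+\varepsilon\sum_{j=0}^r\xi_j\frac{u^j}{j!}+c_0\varepsilon.$$
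The argument of $w$ stays in $[0,1]$. The fixed constant $c_0$ is arbitrary here and will be used in Lemma 4.

If a measure on smooth paths has occupation measure $m$, then after smoothing $J\mathcal Sw(u)$ has density $\mathcal Km(u,z)=\int\mathcal K(u,z;u',z')\,m(du',dz')$, where
$$\mathcal K(u,z;u',z')=\varepsilon^{-r-2}\,\kappa\Big(\frac{u'-\varepsilon-(1-2\varepsilon)u}{\varepsilon},\ \frac{A_u^{-1}(z-\Delta z'-c_0\varepsilon e_0)}{\varepsilon}\Big).$$
Here $\Delta=\operatorname{diag}((1-2\varepsilon)^j)_{j=0}^r$ and $e_0=(1,0,\dots,0)$. This formula defines $\mathcal Km$ for any finite measure $m$. We claim that, for large $M$,
$$\mathcal K\tilde m\le(1+\eta)\,p. \tag{12}$$

Write $\tilde m=\tilde m_1+\tilde m_2$, according to whether $|a|\le M$ or $|a|>M$ before truncation. By (11), $\tilde m_1$ arises from a measure bounded by $\mu$, and supported in $\mathcal J\times K\times[-M,M]$, by moving mass a distance at most $C\varepsilon^2$. The kernel has Lipschitz constant at most $C\varepsilon^{-r-3}$ in $z'$. Hence
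$$\mathcal K\tilde m_1(u,z)\le\int_{U}\big\{\mathcal K(u,z;u',z')+C\varepsilon^{-r-1}\big\}\,p(u',z')\,du'dz',$$
where $U$ consists of the points of $\mathcal J\times K\times[-M,M]$ with $|u'-u|+|\Delta z'-z|\le C\varepsilon$.

The volume of $U$ is $O(\varepsilon^{r+2})$, and $\int\mathcal K\,du'dz'=1/\det\Delta=1+O(\varepsilon)$. Points of $U$ lie within $C\varepsilon M$ of $(u,z)$. For large $M$, condition (A3) on $K'$ therefore gives
$$p(u',z')\le p(u,z)\exp(C\varepsilon M^{N+1})=p(u,z)\exp(C/M)\qquad\text{on }U.$$
Thus $\mathcal K\tilde m_1\le\{1+O(1/M)\}p$, uniformly.

The function $\mathcal K\tilde m_2$ is bounded by $C\varepsilon^{-r-2}\gamma_M\to0$. It is supported in the fixed compact set $\mathcal J\times K'\times[-1,1]$, on which $p$ is bounded below. This proves (12).

*Step 3: smooth paths.* Fix a large $M$. Apply chattering to $\tilde\nu$ and integrate from the initial state of $\tilde w$. This exhibits each $(\tilde w,m_{\tilde w,\tilde\nu})$ as a limit of pairs arising from smooth paths with $|w^{(r)}|\le M$ and states within $\varepsilon$ of $K$. Consequently, $\Pi$ is a weak limit of finitely supported measures $\Pi_n$ of mass $|\Pi|$ on such paths. Their occupation measures $m_n$ converge weakly to $\tilde m$.

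The kernel $\mathcal K$ is now fixed and smooth. All the functions $\mathcal Km_n$ are supported in the compact set $\mathcal J\times K'\times[-M-1,M+1]$, and they converge uniformly to $\mathcal K\tilde m$. As $p$ is bounded below on that set, (12) gives $\mathcal Km_n\le(1+2\eta)p$ for large $n$.

*Step 4: completion.* Let $P_1$ be the law of $\mathcal Sw$ for $w\sim\Pi_n/|\Pi|$. It is a finite mixture of models (10), with density $p_1=\mathcal Km_n/|\Pi|$. For $\theta=|\Pi|/(1+3\eta)$ we have $\theta p_1<p$ and $1-5\eta\le\theta<1$. Lemma 3 gives a compatible model $P\ge\theta P_1$.

Truncation and smoothing move paths by at most $C\varepsilon M$ in $C^{r-1}$, and $\varepsilon M\to0$. Taking $M$ and then $n$ large puts $P$ within Prokhorov distance $C\eta$ of $Q$, for an absolute constant $C$. Since $\eta$ is arbitrary, the proof is complete. ∎

Indicators of passage times are discontinuous, so Theorem 2 needs a refinement of this construction. We abbreviate $g(w(x))$ to $g$.

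*Lemma 4.* For every $Q\in\mathcal R_k$,
$$\sup_{P\in\mathcal P_k}E_P(g;H>s)\ge E_Q(g;H\ge s),\qquad \sup_{P\in\mathcal P_k}E_P(g;H<s)\ge E_Q(g;H\le s).$$

*Proof.* Use the preceding construction. For paths with states in $K'$, a change of variables gives
$$|H(\mathcal Sw)-H(w)-c_0\varepsilon(y-x)|\le C\varepsilon,$$
with $C$ independent of $c_0$ and $M$. Choose $c_0$ so that $H(\mathcal Sw)\ge H(w)+\varepsilon$.

By (11), $H(w)\ge s$ implies $H(\tilde w)>s-\varepsilon$ for large $M$. The function $g\,1(H>s-\varepsilon)$ is nonnegative and lower semicontinuous on the paths concerned. Truncation and smoothing change $g$ by at most $C\varepsilon M$. The models of Step 4 therefore satisfy
$$\liminf_{n\to\infty}E_P(g;H>s)\ge\frac{E(g;\{H\ge s\}\cap\mathcal E)-C\varepsilon M}{1+3\eta}.$$
Let $M\to\infty$ and then $\eta\to0$, using the integrability of $g$. The second inequality follows in the same way with a negative $c_0$. ∎

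***Proof of Theorem 2.*** By (4), $E_P(g;H\in F)\le\Gamma(F)$ for all $P\in\mathcal P_k$. In view of Lemma 4, it suffices to find $Q\in\mathcal R_k$ with $E_Q(g;H\in F)\ge\Gamma(F)$.

Let $\Sigma$ be the set of nonnegative measures in $(u,t,z)\in[x,y]\times[0,\infty]\times\mathbb R^{r+1}$ whose $(u,z)$-projection is at most $\mu$. This set is convex and weakly compact. The function $D(\chi+\varphi)$ extends continuously to $t=\infty$ and is bounded by $C(1+|z|)$, so its integral is continuous on $\Sigma$. Choosing a nearly maximizing $t$ measurably from a countable dense set gives
$$\int f_\varphi\,d\mu=\max_{m\in\Sigma}\int-D(\chi+\varphi)\,dm.$$
Apply minimax. As $\mathcal C_F$ is a vector space, there is $m\in\Sigma$ such that
$$\int D\varphi\,dm=0\quad(\varphi\in\mathcal C_F),\qquad \int-D\chi\,dm=\Gamma(F). \tag{13}$$

We first exclude mass at $t=\infty$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(0)=0$ and $\vartheta=1$ on $[1,\infty)$. Since $\int|z|\,d\mu<\infty$, a cutoff in $v$ extends (13) to $\varphi=(y-u)\vartheta(t/L)$. Thus
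$$m(t=\infty)\le\int\vartheta(t/L)\,dm=\frac1L\int(y-u)\,z_0\,\vartheta'(t/L)\,dm\longrightarrow0\qquad(L\to\infty).$$

Lemma 2 now represents $m$ by a measure $\Pi$ on generalized paths carrying functions $t(u)\ge0$ with $t'=w$. By (13),
$$\int\big\{\varphi(y,t(y),v_w(y))-\varphi(x,t(x),v_w(x))\big\}\,d\Pi=0\qquad(\varphi\in\mathcal C_F).$$
Nonnegative test functions vanishing near $u=y$ show that $t(x)=0$ almost everywhere. Those vanishing near $u=x$ show that $t(y)\in F$ almost everywhere. Hence $H\in F$ for $\Pi$-almost every path, and the second identity in (13) becomes $\int g\,d\Pi=\Gamma(F)$.

The projection $\bar m$ of $m$ is an occupation measure and is therefore closed. So $\mu-\bar m$ is closed and nonnegative on $[x,y]$, and Lemma 2 represents it by some $\Pi'$. The sum $\Pi+\Pi'$ has occupation measure $\mu$ on $[x,y]$ and hence has mass one. By continuity, its state laws at $x$ and $y$ are the true ones.

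Extend its paths to $[0,x]$ and $[y,\ell]$ using the true model, conditioned on the state at the respective junction. The result is a law on generalized paths with occupation measure $\mu$ on $\mathcal J$. Lemma 1 gives the required $Q$. ∎

***Proof of Theorem 3.*** Put $L=y-x$ and $c=s/L\in[c_1,c_2]$. The function $\bar g$ is bounded above and away from zero. It suffices to show that the range of $E_P(g;H\ge s)$ over $\mathcal P_k$ has length of exact order $L^r$.

*Lower bound.* Take $\psi\in C_c^\infty(0,1/2)$ with integral one, and set
$$\psi_1(u)=\psi\Big(\frac{u-x}L\Big),\qquad\psi_2(u)=\psi\Big(\frac{u-x}L-\frac12\Big).$$
Let $\xi$ have a fixed density in $C_c^\infty((-1,0)\times(-1,1)^r)$, and let $\epsilon_1$ be an independent symmetric sign. Consider
$$W(u)=c+\delta L^r\{\xi_0+\epsilon_1\psi_1(u)+\epsilon_2\psi_2(u)\}+\delta\sum_{j=1}^r\xi_j\Big\{(u-x)^j-\frac{L^j}{j+1}\Big\}.$$
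Let $P_+$ be its law when $\epsilon_2=\epsilon_1$, and $P_-$ its law when $\epsilon_2=-\epsilon_1$.

Choose $\delta>0$ so small that $W\ge c_1/2$ for all admissible $x,L,c$. Then $JW$ stays in a fixed compact subset of $\mathcal V\times\mathbb R$, and both models are regular. The two bumps have disjoint supports, so $JW(u)$ has the same density $p_1$ under both. The linear map from $\xi$ to $JW(u)$ has determinant $\delta^{r+1}L^r\prod_{j\le r}j!$, which gives $p_1\le CL^{-r}$.

Lemma 3 applies with $\theta=L^r/C'$ for a sufficiently large constant $C'$. The same $P_2$ makes both $\theta P_\pm+(1-\theta)P_2$ compatible. Now
$$H/L=c+\delta L^r(\xi_0+\epsilon_1+\epsilon_2).$$
Thus $H\ge s$ has probability $1/2$ under $P_+$ and $0$ under $P_-$. The two compatible values of $E(g;H\ge s)$ differ by at least $\theta\min(1,c_1/2)/2$.

*Upper bound.* For $u\in[x,y]$, let $A(u)$ be the average over $[x,y]$ of the Taylor polynomial of $w$ at $u$ of degree $r-1$. It is a linear function of $v_w(u)$, with coefficient one on $w(u)$. With $R^2=L^{-1}\int_x^y|w^{(r)}|^2$, Taylor's formula gives
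$$|H/L-A(u)|\le L^rR,\qquad g\le C(1+|Jw(u)|+R).$$
The quantity $E_P(g;A(x)\ge c)$ is the same for all compatible models. The events $\{A(x)\ge c\}$ and $\{H\ge s\}$ can differ only when $|H/L-c|\le L^rR$.

Split this last event into the parts $\mathcal E_j$, $j\ge0$, on which $2^{j-1}<\max(R,1)\le2^j$. On $\mathcal E_j$, for all $u\in[x,y]$,
$$|A(u)-c|\le2^{j+1}L^r,\qquad g\le C2^j(1+|Jw(u)|).$$
Jensen's inequality also gives $2^{4j}\le16L^{-1}\int_x^y(1+|w^{(r)}|)^4$ there. Therefore
$$g\,1_{\mathcal E_j}\le\frac{C2^{-3j}}L\int_x^y(1+|Jw(u)|)^5\,1\big(|A(u)-c|\le2^{j+1}L^r\big)\,du.$$
The expectation of the right side depends only on $p$. Using (A2) and integrating first in $z_0$ bounds it by $C2^{-2j}L^r$. Summing over $j$ completes the proof. ∎

***Proof of Theorem 4.*** Put $\beta=1-\alpha$ and $\Lambda=\Lambda_k(\alpha)$. Closedness of $\mu$ gives $\int D\varphi\,p=0$ for all $\varphi\in C_c^\infty(\mathbb R^r)$. Since $\rho_\alpha(e)=\max_{0\le h\le1}(h-\beta)e$, minimax on the weak-* compact set of functions $0\le h\le1$ yields
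$$\Lambda=\max\Big\{\int(h-\beta)z_0\,p:\ 0\le h\le1,\ \int hp=\beta,\ \int h\,D\varphi\,p=0\text{ for all }\varphi\Big\}. \tag{14}$$

*Validity of (8).* The average of $D\varphi$ along a path on $[0,\ell]$ is at most $2\|\varphi\|_\infty/\ell$ in absolute value. By Jensen's inequality, every compatible model satisfies
$$E\rho_\alpha(\overline W_\ell-c)\le\int\rho_\alpha(z_0-c-D\varphi)\,p+2\|\varphi\|_\infty/\ell.$$
An $\alpha$-quantile $q$ of $\overline W_\ell$ minimizes the left side over $c$. The minimum is at least $\rho_\alpha(\tau-q)=\max\{\alpha(\tau-q),\beta(q-\tau)\}$. Letting $\ell\to\infty$ and then optimizing over $c$ and $\varphi$ gives the outer bounds.

*An ergodic construction.* There is a compatible model $P^*$ on $[0,1]$ under which $(v_w(0),v_w(1))$ falls with positive probability in every subset of $\mathcal V^2$ of positive Lebesgue measure. To see this, join any two given states by a positive smooth path. Add a small random polynomial of degree $2r-1$, whose coefficients have a $C_c^\infty$ density that is positive near zero. This model has the form (10). By Hermite interpolation, its endpoint states have positive joint density near the given pair. Complete it by Lemma 3 with a small $\theta$. Countably many of the resulting neighborhoods cover $\mathcal V^2$, and a mixture of the corresponding models gives $P^*$.

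Now let $f$ be a probability density with $\delta p\le f\le Cp$ for some $\delta\in(0,1)$, and with $\int D\varphi\,f=0$ for all $\varphi$. Represent $du\,(f-\delta p)\,dz$ on $[0,1]$ by Lemma 2, and add $\delta P^*$. This gives a law on generalized paths with occupation measure $du\,f\,dz$. Its two endpoint states have the same absolutely continuous law.

Concatenate unit blocks from this law, drawing each block conditionally on the final state of the preceding one. The states at integer levels form a stationary Markov chain. For an invariant set $B$ of the chain, $B\times(\mathcal V\setminus B)$ has probability zero under the endpoint law of $P^*$. Hence $B$ or its complement is Lebesgue null, and the chain is ergodic.

The blocks can be generated from consecutive states and an independent i.i.d. sequence, so they too are stationary and ergodic. We obtain a random generalized path on $[0,\infty)$ with occupation measure $du\,f\,dz$ and, by the ergodic theorem,
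$$\overline W_\ell\longrightarrow\int z_0f\qquad\text{almost surely}. \tag{15}$$

*Part (ii).* Consider the stationary process $c+\sum_{j=1}^{r+1}(\xi_j\cos ju+\zeta_j\sin ju)$. Here the pairs $(\xi_j,\zeta_j)$ are independent and uniform on the unit disc, and $c>\max(\tau,r+1)$. The linear map from the coefficients to the derivatives of orders $0,\dots,r$ is onto, by a Vandermonde determinant. These derivatives therefore have a bounded density $p_1$ with compact support in $\mathcal V\times\mathbb R$. By stationarity, $\int D\varphi\,p_1=0$. For small $\theta>0$, the function $h=\beta+\theta(p_1/p-1)$ is feasible in (14), with value $\theta(c-\tau)>0$.

*Sharpness of (8).* Let $h$ attain (14). For $\eta,\omega\in(0,1)$ put $h_\eta=(1-\eta)h+\eta\omega$ and $\beta_\eta=\int h_\eta p$. The ergodic construction applies to both
$$f_1=h_\eta p/\beta_\eta\qquad\text{and}\qquad f_0=(1-h_\eta)p/(1-\beta_\eta).$$
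Mix the two resulting laws with weights $\beta_\eta$ and $1-\beta_\eta$. By Lemma 1, the restriction of the mixture to each $[0,\ell]$ lies in $\mathcal R_k$.

By (15), $\overline W_\ell$ converges in law to a distribution with two atoms. Theorem 1, applied for each $\ell$, gives compatible models with the same limit. As $\eta\to0$, the atoms tend to $\tau+\Lambda/\beta$ and $\tau-\Lambda/\alpha$, which are distinct by (ii).

If $\omega>\beta$, the lower atom has mass less than $\alpha$, so the $\alpha$-quantiles converge to the upper atom. If $\omega<\beta$, they converge to the lower atom. Letting $\eta\to0$ proves (i).

*Part (iii).* Without the constraints involving $\varphi$, the maximum in (14) is $\Lambda_1(\alpha)$. Up to null sets, it is attained only by $h^*=1(z_0>q^*)$, where $q^*$ is the $\alpha$-quantile of $W(0)$. Since the maximum in (14) is attained, $\Lambda_k(\alpha)=\Lambda_1(\alpha)$ if and only if $h^*$ is feasible.

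Apply $\int D(\cdot)\,p=0$ to the product of $\varphi$ and a smooth approximation of $h^*$. In the limit, using (A2),
$$\int h^*D\varphi\,p=-\int\varphi(q^*,z_1,\dots,z_{r-1})\,z_1\,p(q^*,z_1,\dots,z_r)\,dz_1\cdots dz_r. \tag{16}$$

For $k=2$, the right side is $-\varphi(q^*)j(q^*)$, where $j(z_0)=\int z_1p(z_0,z_1)\,dz_1$. The identity $\int\varphi'j=0$ makes the continuous integrable function $j$ constant on $(0,\infty)$, hence zero. So $h^*$ is feasible and $\Lambda_2=\Lambda_1$. The outer bound with $\varphi=0$ uses only level and slope, and $\mathcal P_2\subset\mathcal P_1$. This gives (i) for $k=1$.

For $k=3$, take $\varphi\ge0$ supported in $\{z_1>0\}$ and positive at $(q^*,1)$. Then (16) is strictly negative. Thus $h^*$ is infeasible and $\Lambda_3<\Lambda_1$. ∎

***Proof of Theorem 5.*** We have $f_0\le C(1+|z|)$ and
$$|f_\varphi-f_{\tilde\varphi}|\le\|\varphi-\tilde\varphi\|(1+|z|).$$
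Inclusion gives $\Gamma_n(F)\ge\Gamma(F)$, and density gives $\Gamma_n(F)\to\Gamma(F)$ when $d_n,B_n\to\infty$.

By (1) and (9), $Z(1+|S|)$ is square integrable. The functions $Zf_\varphi(X,S)$ are Lipschitz in the coefficients for the $\ell_1$ norm, with Lipschitz constant $Z(1+|S|)$. They have envelope $CB_nZ(1+|S|)$. For $0<\epsilon\le1$, the coefficient set is covered by $(3/\epsilon)^{d_n}$ balls of radius $\epsilon B_n$. The bracketing maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35) then gives
$$E\sup_{\varphi\in\mathcal C_{F,n}}\Big|\frac1n\sum_iZ_if_\varphi(X_i,S_i)-E\{Zf_\varphi(X,S)\}\Big|\le CB_n\sqrt{d_n/n}.$$
Also $n^{-1}\sum_iZ_i=E(Z)+O_p(n^{-1/2})$ and $0\le\Gamma_n(F)\le\int f_0\,d\mu$. The assertions follow from (2). ∎

***Proof of Proposition 1.*** The spectral measure of $R$ is standard normal. We use standard facts on its $k$-point Gauss quadrature (Szegő 1975). The quadrature measure is symmetric and has the same moments up to order $2k-1$. For odd $k$ it has an atom at zero of mass
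$$\lambda_k=\min\Big\{\int\pi^2d\Phi:\ \pi\text{ a polynomial},\ \deg\pi\le k-1,\ \pi(0)=1\Big\}.$$
By symmetry, the minimizer $\pi$ is even.

Let $\tilde R$ be a centered stationary Gaussian process with the quadrature measure as its spectrum, and put $\tilde W=\exp(\sigma\tilde R)$. The moment identities show that $J\tilde W(0)$ has density $p$. Moreover, $\tilde R$ is the sum of a random constant $\sqrt{\lambda_k}\,\xi$, with $\xi$ standard normal, and an independent stationary process. Conditioning on $\xi$ preserves stationarity. Hence
$$h(z)=P\{\xi>\Phi^{-1}(\alpha)\mid J\tilde W(0)=z\}$$
is feasible in (14). Its value is
$$E\{\tilde W(0);\ \xi>\Phi^{-1}(\alpha)\}-(1-\alpha)\tau=\tau\big\{\alpha-\Phi\big(\Phi^{-1}(\alpha)-\sigma\sqrt{\lambda_k}\big)\big\}.$$
This proves the lower bound. Divided by $\sigma$, it tends to $\sqrt{\lambda_k}\,\Phi'(\Phi^{-1}(\alpha))$ as $\sigma\to0$.

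For the upper bound, the real differential operator $\pi(-i\,d/du)$ maps $W$ to $W-D\varphi$, with $\varphi$ linear in the state. By (A2) and a cutoff, this $\varphi$ may be used in (7). As $\sigma\to0$, the variable $\{\pi(-i\,d/du)W(0)-1\}/\sigma$ converges in $L^1$ to $\pi(-i\,d/du)R(0)$, which has law $N(0,\lambda_k)$. The minimal expected check loss for that law is $\sqrt{\lambda_k}\,\Phi'(\Phi^{-1}(\alpha))$. Thus $\Lambda_k(\alpha)/\sigma$ converges to this value. In the same way, $\Lambda_1(\alpha)/\sigma\to\Phi'(\Phi^{-1}(\alpha))$. ∎
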